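# The critical population size for general estimation of distribution algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Needle problem with $L$ variables and $Q$ configurations. Shapiro argued that an estimation of distribution algorithm (EDA) fitted by maximum likelihood needs a population of order at least $\sqrt{Q/L}$, however it learns the structure of its model. Here this bound is raised to $\sqrt{Q\log L}$ for every EDA whose model reproduces the single-variable frequencies of its data, the property on which the earlier argument rests. The new bound is optimal: it is attained by a maximum-likelihood EDA which learns decomposable models. For a fixed decomposable structure the bound rises to $\sqrt{QL}$, which UMDA attains. The hypothesis on the frequencies cannot be dropped. There is a maximum-likelihood EDA using non-decomposable Bayesian networks which finds the needle with a population of size $L^8$.

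## 1 Introduction

An estimation of distribution algorithm repeatedly samples a probability model, selects the better samples, and fits a new model to them. Sampling errors are passed from each model to the next. They can accumulate until a value needed in the optimum disappears, after which further running time is useless. It is therefore important to know how large the population must be.

For models which learn dependencies between variables, the basic result is due to Shapiro [1]. It concerns the class SML-EDA, in which each model is a Bayesian network of arbitrary structure, fitted by maximum likelihood to the latest selected population. Let $N$ be the size of that population. Theorem 2 of [1] asserts that on the Needle problem these algorithms fail with high probability if $N=o(\sqrt{Q/L})$. Whether a population of that order suffices was left open.

This is the rigorous bound reported in the survey of Krejca and Witt [2], and no later improvement appears to be known. Most related work treats independent variables. Shapiro [3] studied the exponential scaling of the population of UMDA on the Needle problem. Friedrich, Kötzing and Krejca [4] showed that frequencies which are unchanged in expectation cannot remain near the centre of their range. Doerr and Zheng [5] proved that a neutral bit of UMDA fixates in expected time $\Theta(N)$. Two devices from [5] are used below: revealing the samples one at a time, and using a square root as a potential.

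This paper determines the order of the best universal bound. The argument of [1] counts every vector sampled before fixation, although most of them are repetitions. Counting only distinct vectors raises the bound by a factor $\sqrt{L\log L}$, to $\sqrt{Q\log L}$. In particular, the population size left open in [1] does not suffice. A structure learner is then constructed which attains the new bound.

The scope of the result needs care. The argument of [1] assumes that a maximum-likelihood network has the same single-variable marginals as its data. This holds for decomposable networks, but not for all networks. It is the only property of the model used in the new universal bound. Section 5 shows that without it even the bound of [1] is false.

## 2 Estimation of distribution algorithms

The search space is $\mathcal A^L$, where $q=|\mathcal A|\ge2$ is fixed and $Q=q^L$. The initial model $P_0$ is uniform. Generation $t=0,1,\dots$ has three steps.

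1. Draw $M$ independent vectors from $P_t$.
2. Select $N$ of them, and let $\hat P_t$ be their empirical distribution.
3. Build $P_{t+1}$.

Selection looks only at fitness values. On a flat landscape the selected vectors are therefore $N$ independent samples from $P_t$. As in [1], the ratio $M/N$ is constant. Throughout, $L$ is sufficiently large, and $c,C$ denote positive constants which depend only on $q$ and $M/N$ and may change from line to line.

An *SML-EDA* chooses a directed acyclic graph by any rule, with parent sets $\pi(i)$, and sets

$$P_{t+1}(x)=\prod_{i=1}^L\hat P_t(x_i\mid x_{\pi(i)}).\tag{1}$$

The rules constructed in this paper use only the current selected population and the generation number.

### 2.1 Decomposable and marginal-preserving EDAs

A directed acyclic graph is *perfect* if any two parents of a vertex are adjacent. The *family* of $i$ is $\{i\}\cup\pi(i)$.

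**Definition 1.** *An SML-EDA is decomposable if all the graphs it chooses are perfect. An EDA is marginal-preserving if $P_{t+1}(x_i=a)=\hat P_t(x_i=a)$ for all $t,i,a$.*

Independent variables, chains, trees, products of blocks and junction trees all give perfect graphs. Thus the simple forms of UMDA, MIMIC and ECGA are decomposable, as is FDA on a junction tree. A marginal-preserving EDA need not use a network at all, and may use its whole history. The following fact is standard [6].

**Lemma 1.** *For a perfect graph, the model (1) agrees with $\hat P_t$ on every family. Hence decomposable SML-EDAs are marginal-preserving.*

*Proof.* Use induction along a topological order. The claim is clear for a vertex without parents. Otherwise let $j$ be the last parent of $i$. Then $\pi(i)$ is contained in the family of $j$, so model and data agree on $\pi(i)$. In particular, unobserved parent configurations have probability zero. Multiplying by $\hat P_t(x_i\mid x_{\pi(i)})$ gives the claim. □

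The lemma fails for other graphs. Take the data $000,000,010,100,111$ and the graph $1\to3\leftarrow2$. The frequency of $x_3=1$ is $1/5$, while its model probability is $4/25$.

### 2.2 The Needle problem

One vector $z$ has high fitness, and all others have the same low fitness. Let $T$ be the first generation in which $z$ is sampled. Unless stated otherwise, $z$ is uniformly random, since an arbitrary learner could be designed to favour a particular needle. For algorithms which treat the values of each variable symmetrically, the choice of $z$ is immaterial.

Until $z$ is sampled, the run coincides with a run on a flat landscape. So $T$ can be read off the flat run, and all probabilities below refer to that run. Success will always be proved through the next lemma.

**Lemma 2.** *Let $\Lambda=M\sum_{t\ge0}P_t(z)$. For every $\ell>0$,*

$$\operatorname{prob}(T<\infty)\ge(1-e^{-\ell})\operatorname{prob}(\Lambda\ge\ell).$$

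*Proof.* It suffices to treat fixed $z$. Put $\Lambda_t=M\sum_{s<t}P_s(z)$. Since $(1-P_t(z))^M\le e^{-MP_t(z)}$, the process $\mathbf 1\{T\ge t\}e^{\min(\Lambda_t,\ell)}$ is a bounded supermartingale starting at 1. Write $p=\operatorname{prob}(T<\infty)$ and let $t\to\infty$. This gives

$$1-p+(e^\ell-1)\big(\operatorname{prob}(\Lambda\ge\ell)-p\big)\le1,$$

which rearranges to the claim. □

## 3 The number of distinct vectors on a flat fitness landscape

Diversity will be measured by the number $D$ of distinct vectors selected during the whole infinite run.

**Theorem 1.** *For every marginal-preserving EDA on a flat landscape,*

$$\mathbb E D\le C\min\left\{\frac{N^2}{\log L}+Qe^{-c\sqrt L},\ \ N^2+Q^{1/3}\right\}.\tag{2}$$

The proof uses a bounded convex function of the marginals. Each selected vector, outside a small exceptional set, makes a definite contribution to its growth. The exceptional set depends on the marginals, but needs to be replaced only polynomially often.

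Let $\mathcal K$ be the set of arrays $u=(u(i,a))$ in which each $u(i,\cdot)$ is a probability vector. Define elements of $\mathcal K$ by $\nu_t(i,a)=P_t(x_i=a)$ and $e(x)(i,a)=\mathbf 1\{x_i=a\}$. List the selected vectors of all generations as $X_1,X_2,\dots$. Following [5], set $Y_0=\nu_0$ and

$$Y_{s+1}=Y_s+\frac{e(X_{s+1})-\nu_t}{N},\qquad t=\lfloor s/N\rfloor.\tag{3}$$

Reveal the selected vectors one at a time, and everything else at the end of each generation. Then $Y_s$ is a martingale. Preservation of marginals gives $Y_{tN}=\nu_t$. Each $Y_s$ is a convex combination of $\nu_t$ and arrays $e(x)$, so it lies in $\mathcal K$.

For a process $Z_s$ in $\mathcal K$, define its *anchor* $Z_s^\circ$ as follows. Put $Z_0^\circ=Z_0$. Put $Z_s^\circ=Z_{s-1}^\circ$ if $\|Z_s-Z_{s-1}^\circ\|_\infty\le1/L$, and $Z_s^\circ=Z_s$ otherwise.

**Lemma 3.** *The anchor of a martingale in $\mathcal K$ changes at most $L^3$ times in expectation.*

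*Proof.* Stop at a finite time $H$. The increments between successive changes are orthogonal, so their squared Euclidean norms have expected sum at most $\mathbb E\|Z_H\|_2^2\le L$. Each change contributes more than $L^{-2}$. Let $H\to\infty$. □

The factor $\log L$ comes from the following construction.

**Lemma 4.** *There is a smooth convex function $\Phi:\mathcal K\to[0,1]$ with the following property. For any $u^\circ,\nu^\circ\in\mathcal K$ there is a set $\mathcal E(u^\circ,\nu^\circ)$ of at most $Qe^{-c\sqrt L}$ vectors such that, whenever*

$$x\notin\mathcal E(u^\circ,\nu^\circ),\qquad\|u-u^\circ\|_\infty\le2/L,\qquad\|\nu-\nu^\circ\|_\infty\le1/L$$

*with $u,\nu\in\mathcal K$, the second derivative of $\Phi$ at $u$ in the direction $e(x)-\nu$ is at least $c\log L$.*

*Proof.* Fix a symbol $a_0$. Write $u_i=u(i,a_0)$ and $y_i=\mathbf 1\{x_i=a_0\}-\nu(i,a_0)$. Let $h=\lfloor\frac12\log_2L\rfloor$, and take $g=\lfloor\sqrt L\rfloor$ disjoint groups of $2^h$ variables. Halve each group repeatedly, obtaining blocks of size $2^j$ at each level $j=0,\dots,h$.

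Let $\operatorname{av}_B$ denote the average obtained by choosing a level uniformly from $1,\dots,h$ and then a uniform block $B$ of that level. Define

$$F_B(u)=\log\Big(\frac1{|B|}\sum_{i\in B}e^{hu_i}\Big),\qquad\Phi(u)=\frac1h\operatorname{av}_BF_B(u).$$

Each $F_B$ is convex with values in $[0,h]$. Give the variables of $B$ weights $w_i$ proportional to $e^{hu_i}$ and summing to 1. The second derivative in question is $hW(u,y)$, where

$$W(u,y)=\operatorname{av}_BV_B,\qquad V_B=\sum_{\{i,i'\}\subseteq B}w_iw_{i'}(y_i-y_{i'})^2.$$

Here $V_B$ is the variance of $y$ under the weights $w$, and lies in $[0,1]$.

Let $B',B''$ be the halves of $B$, and let $\omega_B$ be the total weight of $B'$. Then

$$\log\big(4\omega_B(1-\omega_B)\big)=F_{B'}+F_{B''}-2F_B.$$

If $\bar F_j$ is the mean of $F_B$ at level $j$, the average of the right side telescopes to $-2(\bar F_h-\bar F_0)/h\ge-2$. By Jensen's inequality, for every $u$,

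$$\operatorname{av}_B\,\omega_B(1-\omega_B)\ge\frac1{4e^2}>\frac1{30}.\tag{4}$$

Now let $x$ be uniformly random, and let $y^\circ$ correspond to $\nu^\circ$. For $i\ne i'$,

$$\mathbb E(y^\circ_i-y^\circ_{i'})^2\ge2(q-1)/q^2\ge1/q.$$

Keeping only pairs from opposite halves of each block, (4) gives $\mathbb E\,W(u^\circ,y^\circ)\ge1/(30q)$. Moreover $W(u^\circ,y^\circ)$ is the mean of $g$ independent variables in $[0,1]$, one for each group. Let $\mathcal E(u^\circ,\nu^\circ)$ be the set of $x$ for which it is below $1/(60q)$. By Hoeffding's inequality, this set has at most $Qe^{-g/(1800q^2)}$ elements.

Replacing $y^\circ$ by $y$ changes each weighted standard deviation by at most $1/L$, and so each $V_B$ by at most $2/L$. Replacing $u^\circ$ by $u$ multiplies each weight by at least $e^{-4h/L}$. Since $V_B=\min_m\sum_iw_i(y_i-m)^2$, for $x\notin\mathcal E(u^\circ,\nu^\circ)$ we obtain

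$$W(u,y)\ge e^{-4h/L}\Big(\frac1{60q}-\frac2L\Big)\ge\frac1{120q}.\qquad\square$$

**Proof of Theorem 1.** Consider first the second bound. Choose a constant $\rho>0$ such that a Hamming ball of radius $\rho L$ contains at most $Q^{1/4}$ vectors. To each anchor $\nu_t^\circ$ attach such a ball, centred at a vector of most probable symbols under that anchor. By Lemma 3, the union of these balls has expected size at most $(1+L^3)Q^{1/4}\le Q^{1/3}$.

Wherever $x$ differs from the current centre, $\nu_t(i,x_i)\le\frac12+\frac1L\le\frac34$. A vector outside the current ball therefore has $\|e(x)-\nu_t\|_2^2\ge\rho L/16$. Orthogonality of the increments (3) gives

$$\mathbb E\sum_s\|e(X_{s+1})-\nu_{\lfloor s/N\rfloor}\|_2^2\le N^2L.$$

So the expected number of selections outside the current ball is at most $16N^2/\rho$. This proves the second bound, which implies the first when $N<L$.

Let $N\ge L$. Call step $s$ *ordinary* if $X_{s+1}\notin\mathcal E(Y_s^\circ,\nu_t^\circ)$, where $t=\lfloor s/N\rfloor$. The segment from $Y_s$ to $Y_{s+1}$ stays within $2/L$ of $Y_s^\circ$. Taylor's theorem, convexity and Lemma 4 give

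$$\Phi(Y_{s+1})\ge\Phi(Y_s)+\nabla\Phi(Y_s)\cdot(Y_{s+1}-Y_s)+\frac{c\log L}{N^2}\,\mathbf 1\{s\text{ is ordinary}\}.$$

The linear term has mean zero, and $0\le\Phi\le1$. Hence the expected number of ordinary steps is at most $CN^2/\log L$.

Every other selected vector lies in one of the sets $\mathcal E(Y_s^\circ,\nu_t^\circ)$. By Lemma 3, applied to $Y_s$ and to $\nu_t$, the expected number of these sets is at most $1+2L^3$. This factor is absorbed by reducing $c$. □

## 4 The optimal universal bound for the population size in the Needle problem

The main result is that the probability of success is governed by

$$\lambda=\frac{N^2}{Q\log L}.$$

**Theorem 2.** *(a) Every marginal-preserving EDA, and in particular every decomposable SML-EDA, satisfies*

$$\operatorname{prob}(T<\infty)\le C\min\left\{\lambda+e^{-c\sqrt L},\ \ \frac{N^2}{Q}+Q^{-2/3}\right\}.\tag{5}$$

*(b) There is a decomposable SML-EDA such that, for each sufficiently small fixed $\gamma>0$, uniformly in $N\ge L^{60}$,*

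$$\operatorname{prob}(T<\infty)\ge\big(1-C\gamma-o(1)\big)\big(1-e^{-c\gamma\lambda}\big).\tag{6}$$

Thus, if $N=o(\sqrt{Q\log L})$, every algorithm in the class fails with probability tending to 1. If $N/\sqrt{Q\log L}\to\infty$, one of them succeeds with probability tending to 1. More precisely, the best success probability in the class is of order $\min(1,\lambda)$ whenever $\lambda\ge e^{-c\sqrt L}$.

For comparison, inequality (20) of [1] bounds the success probability by a quantity of order $LN^2/Q+Q^{-1/2}$. The second bound in (5) improves both terms.

Part (a) will follow quickly from Theorem 1. For part (b), the learner cannot stop the marginals from drifting, but it can choose where in the search space the error lies. It will move the error into the region $x_1\ne a$, and then sample the region $x_1=a$ almost uniformly.

### 4.1 The structure learner

Put

$$\eta=\frac1{200q^3},\qquad\tau=\lceil N/L^6\rceil,\qquad k=\lceil120q\log L\rceil,\qquad J=\{1,\dots,k\}.$$

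The learner works in cycles. Each cycle has a *target* $a\in\mathcal A$, and the symbols serve as target in rotation. A cycle has four phases.

1. For one generation, use the empty graph.
2. For $\tau$ generations, use a complete graph, so that $P_{t+1}=\hat P_t$.
3. For $L^7$ generations, use a complete graph on $J$, and give each $i\notin J$ a parent set contained in $J$ by the rule below.
4. For $\tau$ generations, make variable 1 the only parent of every other variable.

All these graphs are perfect. A cycle lasts at most $3\tau$ generations.

For a distribution $P$, a *cell* is a value $f$ of $x_J$ with $P(f)>0$. It is *inner* if $f_1=a$, and *outer* otherwise. For $i\notin J$, define the error vector $v_i$ by

$$v_i(b)=P(x_1=a,\,x_i=b)-\frac1qP(x_1=a),\qquad b\in\mathcal A.$$

For the same $i$, the *surplus* of $b$ in the cell $f$ is $\max\{0,\ P(f,x_i=b)-\frac34P(f)\}$.

The rule in phase 3 evaluates these quantities on the current data. If $\|v_i\|_2\le L^{-2}$, or if one of the two kinds of cell is absent, it takes $\pi(i)=J$. Otherwise let $b$ and $b'$ index a largest and a smallest entry of $v_i$. Choose an inner cell $f$ with the largest surplus of $b$, and an outer cell $f'$ with the largest surplus of $b'$. Let $\pi(i)$ be the set of positions at which $f$ and $f'$ agree. Call this a *merge*.

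### 4.2 The effect of one cycle

One observation is used several times. Suppose variables 1 and $i$ lie in a common family throughout a stretch of at most $3\tau$ generations. By Lemma 1, each probability $P_t(x_1=a',x_i=b)$ is then a martingale whose increments have variance at most $1/(4N)$. By Doob's inequality, it moves more than $L^{-2}$ from its initial value with probability at most $3\tau L^4/(4N)=O(L^{-2})$. So with probability $1-O(1/L)$, all such pair probabilities stay within $L^{-2}$ of their initial values. Call this *pair stability*.

**Lemma 5.** *Suppose the product model built in phase 1 has all marginals within $\eta$ of $1/q$. With probability $1-O(1/L)$, the model at the end of phase 2 has the following properties.*

*(i) There are at most $L^7$ cells. Each has probability at most $L^{-5/2}$ and contains just one vector of positive probability.*

*(ii) For any two cells $f\ne f'$, no other pair of distinct cells agrees at all the positions where $f$ and $f'$ agree.*

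*(iii) $|P(x_1=a',x_i=b)-q^{-2}|\le3\eta$ for all $i\ne1$ and all $a',b$.*

*Proof.* Phase 2 is Wright–Fisher resampling, and the usual genealogical argument applies [7]. Call its first $N$ selected vectors *founders*. Each later vector copies a uniformly chosen member of the preceding selected population. These choices are independent of the founders' values.

Let $w_\mu$ be the fraction of the last population descended from founder $\mu$. Tracing back two members chosen with replacement gives

$$\mathbb E\sum_\mu w_\mu^2=1-(1-1/N)^\tau\le2L^{-6}.$$

Let $A_r$ be the number of ancestors of the last population $r$ generations earlier. By the Bonferroni inequality with three terms,

$$\mathbb E(A_{r+1}\mid A_r)=N\big(1-(1-1/N)^{A_r}\big)\le A_r-\frac{A_r(A_r-1)}{3N}.$$

So $m_r=\mathbb E(A_r-1)$ satisfies $m_{r+1}\le m_r-m_r^2/(3N)$. Taking reciprocals gives $m_r\le3N/r$, and hence $\mathbb EA_{\tau-1}\le4L^6$. By Markov's inequality, with probability $1-O(1/L)$ at most $L^7$ founders survive and $\sum_\mu w_\mu^2\le L^{-5}$.

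Condition on such a genealogy. The survivors are independent samples from the product model, whose marginals are at most $3/4$. Two of them coincide on $J$ with probability at most $(3/4)^k$.

Now take two different pairs of survivors and a position in $J$. The first pair agrees there with probability at least $1/q$. Given this, the second pair disagrees with probability at least $1/4$, since it has a member outside the first pair. The positions are independent. Hence (i) or (ii) fails with conditional probability at most

$$L^{14}(3/4)^k+L^{28}\Big(1-\frac1{4q}\Big)^k=O(L^{-2}).$$

Finally, the pair probabilities in (iii) start within $2\eta$ of $q^{-2}$, so (iii) follows from pair stability. □

**Lemma 6.** *If phase 3 starts from a model satisfying (i)–(iii), then with probability $1-O(1/L)$ its last model has $\|v_i\|_2\le2L^{-2}$ for every $i\notin J$.*

*Proof.* Model and data agree on $J$, so no new cells appear and (ii) persists. Each generation consists of a sampling step, from $P_t$ to $\hat P_t$, and a fitting step, from $\hat P_t$ to $P_{t+1}$.

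By Chebyshev's inequality, a sampling step changes a given entry $P(f,x_i=b)$ by more than $N^{-1/3}$ with probability at most $N^{-1/3}$. There are $O(L^{15})$ entries over the phase, and $N\ge L^{60}$. We may therefore assume that no such change occurs. All sampling steps together then change an error vector, a cell probability, or a sum of surpluses over cells by at most $\varepsilon=O(L^{14}N^{-1/3})=O(L^{-6})$.

Fix $i\notin J$ and write $v=v_i$. For each symbol, sum its surpluses over the inner cells, and separately over the outer cells. Call these $2q$ sums the *reserves*. By (i) and (iii), initially $\|v\|_2\le3\eta\sqrt q$, and each reserve is at least $\frac14(q^{-2}-3\eta)\ge1/(8q^2)$.

A fitting step with $\pi(i)=J$ leaves the distribution of $(x_J,x_i)$ unchanged. Consider a merge at which all reserves of the data are at least $1/(16q^2)$. Let $\alpha,\alpha'$ be the conditional distributions of $x_i$ in the chosen cells $f,f'$, and put

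$$u=\frac{\hat P(f)\hat P(f')}{\hat P(f)+\hat P(f')}.$$

Both chosen surpluses are at least $1/(16q^2L^7)$, and a surplus is at most a quarter of the probability of its cell. Hence

$$\alpha(b)\ge\tfrac34,\qquad\alpha'(b')\ge\tfrac34,\qquad\frac1{8q^2L^7}\le u\le L^{-5/2}+\varepsilon.\tag{7}$$

By (ii), the fit pools the distributions of $x_i$ in $f$ and $f'$, and affects no other cell. It adds $u(\alpha'-\alpha)$ to $\hat P(f,x_i=\cdot)$ and subtracts the same vector from $\hat P(f',x_i=\cdot)$. So each reserve changes by at most $u$, and $v$ becomes $v'=v+u(\alpha'-\alpha)$.

The entries of $v$ sum to zero, so (7) gives

$$v\cdot(\alpha'-\alpha)\le-\tfrac12\big(v(b)-v(b')\big)\le-\frac{\|v\|_2}{2\sqrt q}.$$

Therefore $\|v'\|_2^2\le\|v\|_2^2-u\|v\|_2/\sqrt q+2u^2$. Since $\|v\|_2>L^{-2}$, (7) also gives $u\le\|v\|_2/(4\sqrt q)$. It follows that

$$\|v'\|_2\le\|v\|_2-\frac{u}{4\sqrt q}.\tag{8}$$

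As long as the assumption on the reserves has held, (8) bounds the sum of $u$ over all merges so far by

$$4\sqrt q\,(3\eta\sqrt q+\varepsilon)=0.06/q^2+o(1).$$

The reserves of the next data are then at least $(0.125-0.06)/q^2-o(1)>1/(16q^2)$. By induction, the assumption holds throughout the phase.

By (7) there are thus at most $L^7/2$ merges. Some generation has no merge, and since the reserves are positive, its data satisfy $\|v\|_2\le L^{-2}$. Afterwards fitting never increases $\|v\|_2$, and sampling adds at most $\varepsilon$. □

### 4.3 Proof of Theorem 2

(a) Let $D'$ be the number of distinct vectors ever sampled, whether selected or not. Since $z$ is uniform and independent of the flat run, $\operatorname{prob}(T<\infty)=\mathbb ED'/Q$.

A vector first sampled in generation $t$ was not selected earlier. Given the past, a vector $x$ not selected earlier is sampled in generation $t$ with probability

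$$1-(1-P_t(x))^M\le\frac MN\Big(1-(1-P_t(x))^N\Big).$$

The bracket is the probability that it is selected in generation $t$. Summing over $x$ and $t$ gives $\mathbb ED'\le(M/N)\,\mathbb ED$. Now apply Theorem 1.

(b) Fix $0<\gamma\le\eta^2$. Put $t_0=\gamma N/\log L$ and $n=\lfloor t_0/(3q\tau)\rfloor$, so that $n\to\infty$. The first $qn$ cycles end by time $t_0$. Condition on $z_1=a$, and consider one of the $n$ cycles among them with target $a$. Let $\nu$ be the marginals of its phase 1 model.

Each coordinate of an increment (3) lies in a predictable interval of length $1/N$. By the Azuma–Hoeffding inequality,

$$\operatorname{prob}\big(|\nu(i,b)-1/q|>\eta\big)\le2e^{-2\eta^2N/t_0}\le2L^{-2}.$$

So the hypothesis of Lemma 5 holds with probability $1-O(1/L)$.

Apply Lemmas 5 and 6. Apply pair stability also to the variables in $J$ over phases 2–4, and to the other variables over phase 4. With probability $1-O(1/L)$, all $\tau$ models built in phase 4 then satisfy $P(x_1=a)=\nu(1,a)+O(L^{-2})$ and

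$$P(x_i=b\mid x_1=a)=\begin{cases}\nu(i,b)+O(L^{-2}),&i\in J\setminus\{1\},\\[2pt] 1/q+O(L^{-2}),&i\notin J.\end{cases}$$

Writing $\xi_j=q\nu(j,z_j)-1$, on this event we have $|\xi_j|\le q\eta\le1/800$ and

$$QP(z)=\big(1+O(1/L)\big)\prod_{j\in J}(1+\xi_j).\tag{9}$$

Given the flat run, $\xi_2,\dots,\xi_k$ are independent with mean zero. By (3),

$$\mathbb E\xi_j^2=q\sum_b\mathbb E\big(\nu(j,b)-1/q\big)^2\le qt_0/N.$$

Since $kqt_0/N=O(\gamma)$, both $|\sum_{j=2}^k\xi_j|$ and $\sum_{j=2}^k\xi_j^2$ are at most $1/10$ with probability $1-O(\gamma)$. The inequality $\log(1+\xi)\ge\xi-\xi^2$, valid for $|\xi|\le1/2$, then shows that (9) is at least $1/2$.

Thus each of the $n$ cycles contributes at least $M\tau/(2Q)$ to $\Lambda$, except with probability $C\gamma+O(1/L)$. By Markov's inequality, with probability at least $1-C\gamma-o(1)$, at least half of them do so. In that case $\Lambda\ge Mn\tau/(4Q)\ge c\gamma\lambda$. Lemma 2 gives (6). □

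## 5 Fixed structures, general networks and the limits of universality

Theorem 2 describes the best decomposable learner. The answer changes if the structure is not learned, and it changes much more if arbitrary networks are allowed.

### 5.1 Fixed structures

The scaling of UMDA was studied in [3]. The next result gives a bound which holds for every fixed perfect graph, whatever the size of its parent sets.

**Theorem 3.** *For an SML-EDA with a fixed perfect graph, and for every needle $z$,*

$$\operatorname{prob}(T<\infty)\le\frac CL+C\Big(\frac{N^2}{QL}\Big)^{2/3}.$$

*For UMDA, $\operatorname{prob}(T<\infty)\to1$ if $N^2/(QL)\to\infty$.*

*Proof.* Let $\theta_i(t)$ be the model parameter for $z_i$ given $z_{\pi(i)}$. Let $n_i$ be the number of selected vectors which agree with $z$ on $\pi(i)$. If $n_i=0$, keep the previous value of $\theta_i$. This is harmless, since then $P_{t+1}(z)=0$ by Lemma 1.

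Reveal the data variable by variable, in topological order. Given the earlier variables, and if $n_i>0$, the new parameter is distributed as $\mathrm{Bin}(n_i,\theta_i)/n_i$. Hence the $\theta_i$ are martingales with mutually orthogonal increments, and $R_t=QP_t(z)=Q\prod_i\theta_i(t)$ is a martingale with $R_0=1$.

For $H>0$, let $\sigma$ be the first time at which $R_t>H$ or $\sum_i\theta_i(t)>3L/4$. The sum has mean at most $L/2$ and variance at most $L/4$. Doob's inequalities give $\operatorname{prob}(\sigma<\infty)\le1/H+4/L$.

If $X\sim\mathrm{Bin}(n,\theta)/n$ with $1\le n\le N$ and $\theta>0$, then $(\sqrt X-\sqrt\theta)^2\ge(X-\theta)^2/4$, and so

$$\mathbb E\sqrt X=\sqrt\theta-\frac{\mathbb E(\sqrt X-\sqrt\theta)^2}{2\sqrt\theta}\le\sqrt\theta\Big(1-\frac{1-\theta}{8N}\Big).$$

Apply this to the variables in reverse order, recalling that $R_{t+1}=0$ if some $n_i=0$. Before time $\sigma$ we have $\sum_i(1-\theta_i)\ge L/4$. It follows that $\mathbb E(\sqrt{R_t}\,\mathbf 1\{t<\sigma\})\le e^{-Lt/(32N)}$. Therefore

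$$\operatorname{prob}(T<\infty)\le\operatorname{prob}(\sigma<\infty)+\frac MQ\sum_t\mathbb E\big(R_t\mathbf 1\{t<\sigma\}\big)\le\frac4L+\frac1H+s\sqrt H,$$

where $s=M(1+32N/L)/Q\le CN^2/(QL)+CL/Q$. Taking $H=s^{-2/3}$ proves the bound.

For UMDA the $\theta_i$ are independent, and each has variance at most $t/(4N)$. So $\mathbb ER_t^2\le\exp(q^2Lt/(4N))$. By Doob's inequality, for fixed $0<\gamma\le1$, with probability $1-O(\gamma)$ we have $R_t\ge1/2$ for all $t\le\gamma N/L$. In that case $\Lambda\ge\gamma MN/(2QL)$. Apply Lemma 2, let $L\to\infty$, and then let $\gamma\to0$. □

### 5.2 General networks

Drift can be countered by adding a bias towards the centre to the update rule [3, 4]. With general networks such a bias can be produced by the choice of structure alone. Consequently Theorem 2 of [1] does not hold for the whole class SML-EDA.

**Theorem 4.** *For binary variables there is an SML-EDA, with $O(\log L)$ parents per variable, such that $\operatorname{prob}(T=\infty)\le e^{-cL}$ for every $N\ge L^8$ and every needle.*

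Let $d$ be the power of two in $[L^7,2L^7)$. Fix two disjoint *control sets*, each of the form $B\cup\{j\}$ with $|B|=\log_2d$ and $j\notin B$. The algorithm works in rounds of two generations and uses the two control sets alternately.

In the first generation of a round, $B$ carries a complete graph and $j$ has no parents. Every other variable $i$ receives either no parents or the whole control set, whichever puts the model probability of $x_i=1$ closer to $1/2$. The second option is allowed only if all $2d$ configurations of the control set occur in the data, so no convention for unobserved configurations is needed. The second generation uses the empty graph.

Each round therefore starts from a product model, with marginals $p_i=P(x_i=1)$. Call the round *safe* if $|p_i-\frac12|\le L^{-2}$ for all $i$. In the manner of Hajek's drift analysis [8], put $\beta=L^3$ and $\varphi_i=\cosh(\beta(p_i-\frac12))$.

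**Lemma 7.** *Let $\kappa=c\beta\sqrt d/N$, for a suitable constant $c$. After a safe round, the new value $\varphi_i'$ satisfies $\mathbb E\varphi_i'\le(1+o(\kappa))\varphi_i$ if $i$ is in the control set, and otherwise*

$$\mathbb E\varphi_i'\le(1-\kappa+o(\kappa))\varphi_i+2\kappa.$$

*Proof.* Note that $\beta^2/N=o(\kappa)$ and $\kappa=o(1)$. By Hoeffding's lemma, a generation which preserves the marginal of $i$ multiplies the expected value of $\varphi_i$ by at most $e^{\beta^2/(8N)}$. This deals with the control variables, and with the second generation for all variables.

Consider the first generation, and fix $i$ outside the control set. For a control configuration $y$, let $n_y$ be its count in the data, $w_y$ its fitted probability, and $\hat p_y$ the frequency of $x_i=1$ among its occurrences. Let $G$ be the event that every $n_y$ lies in $[N/(4d),N/d]$. Each $y$ is sampled with probability $(1+o(1))/(2d)$, so Chernoff's bound gives $\operatorname{prob}(G^c)\le4de^{-cN/d}$. Since $N/d\ge L/2$, this is $o(\sqrt{d/N})$.

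The first option gives the marginal $p_i+\xi$, where $\xi$ is the sampling error. On $G$ the second gives $p_i+\xi+\Delta$, where

$$\Delta=\sum_y(w_y-n_y/N)(\hat p_y-p_i).$$

Put $\Delta=0$ off $G$. Given the control data, $\xi$ and $\xi+\Delta$ are linear combinations of independent centred Bernoulli variables. Their squared coefficients sum to at most $8/N$, because on $G$ we have $w_y\le2/d$ and hence $\sum_yw_y^2/n_y\le8/N$.

Any such combination $Z$, with Bernoulli parameters in $[\frac14,\frac34]$, has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality then gives

$$\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}.\tag{10}$$

By (10) and the Cauchy–Schwarz inequality, on $G$,

$$\mathbb E\big(|\Delta|\ \big|\ \text{control data}\big)\ge c\Big(\sum_y\frac{(w_y-n_y/N)^2}{n_y}\Big)^{1/2}\ge\frac c{\sqrt N}\sum_y\Big|w_y-\frac{n_y}N\Big|.\tag{11}$$

For a configuration $b$ of $B$ with count $n_b$, summing over the selected vectors $x^\mu$,

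$$\frac{n_{(b,1)}}N-w_{(b,1)}=\frac1N\sum_\mu\Big(\mathbf 1\{x_B^\mu=b\}-\frac{n_b}N\Big)(x_j^\mu-p_j).$$

Given the data on $B$, this has variance $p_j(1-p_j)n_b(1-n_b/N)/N^2$. With probability at least $\operatorname{prob}(G)$, that variance is at least $c/(dN)$. By (10), the last sum in (11) therefore has expectation at least $c\sqrt{d/N}$. The sum is at most 2, so restricting it to $G$ loses only $o(\sqrt{d/N})$. Hence

$$\mathbb E|\Delta|\ge c\sqrt d/N.\tag{12}$$

Let $\delta=p_i-\frac12$. Suppose $\delta\ge0$ and put $\zeta=\min(\xi,\xi+\Delta)$; for $\delta<0$ the same argument applies with the maximum. The chosen marginal is within $|\delta+\zeta|$ of $1/2$, and $\mathbb E\zeta=-\frac12\mathbb E|\Delta|$.

Hoeffding's inequality gives $\operatorname{prob}(|\zeta|>s)\le4e^{-Ns^2/4}$. Since $\beta^2\le N$, it follows that $\mathbb E(\zeta^2e^{\beta|\zeta|})\le C/N$, and so $\mathbb Ee^{\pm\beta\zeta}\le1\pm\beta\,\mathbb E\zeta+C\beta^2/N$. By (12),

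$$\mathbb E\cosh\big(\beta(\delta+\zeta)\big)\le(1+C\beta^2/N)\cosh(\beta\delta)-\kappa\sinh(\beta\delta).$$

Now use $\sinh(\beta\delta)\ge\cosh(\beta\delta)-1$, and include the factor for the second generation. □

**Proof of Theorem 4.** Fix $i$. Let $m_r$ be the expectation of $\varphi_i$ at the start of round $r$, restricted to the event that all earlier rounds were safe. Variable $i$ is outside the control set in at least one of any two consecutive rounds. Lemma 7 therefore gives

$$m_{r+2}\le(1-\kappa/2)m_r+5\kappa.$$

Since $m_0=1$ and $m_1\le2$, we have $m_r\le10$ for all $r$.

By Markov's inequality, round $r$ is the first unsafe round with probability at most $10L/\cosh L$. So the first $2^L$ rounds are all safe with probability at least $1-20L(2/e)^L$. A safe round starts with $P(z)\ge(\frac12-L^{-2})^L\ge2^{-L-1}$, so on this event $\Lambda\ge N/2$. Lemma 2 completes the proof. □

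## 6 Conclusions

For decomposable SML-EDAs, and for marginal-preserving EDAs in general, the smallest population with which the Needle problem can be solved is of order $\sqrt{Q\log L}$. With a fixed decomposable structure it is of order $\sqrt{QL}$. Learning a decomposable structure can therefore save a factor of order $\sqrt{L/\log L}$, and no more. The exponential requirement comes from the preservation of marginals. Maximum likelihood alone does not imply it.

The learners of Sections 4 and 5.2 were designed to establish these limits, and are not proposed for practical use. Two questions about practical learners remain. For learned chains and trees, Theorem 2 applies, but it is not known whether the stronger bound $\sqrt{QL}$ holds. For BOA with a standard score and non-perfect graphs, neither the argument of [1] nor the present one gives a lower bound. Theorem 4 shows that an exponential bound there would have to use some property of the score or of the permitted graphs.
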